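# Dropped, Collapsed, or Split: Limited Capacity in Sparse Autoencoders with Many Active Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse autoencoder with fewer latents than feature directions has to merge or discard some of them. For image and text features, Lee, Kwon, Min, and Sohn described this collapse by a partition formula. Their theorem concerns tied Top-1 autoencoders, needs a sign assumption, and holds in a limit where two features are almost never active together. We determine the optimal loss, to leading order, when the number of active features may grow without bound and the features are in superposition. The directions are deterministic and form small groups that interfere weakly with one another. The optimum is a tail sum of the eigenvalues of the groups. The lower bound holds for every encoder whose codes have the same order of size as the true code. For paired image and text directions, a Top-$K$ autoencoder attains it, and one threshold decides whether a concept is dropped, collapsed, or split. Barring ties, all near-optimal autoencoders follow this rule. Our condition on the activation probability is sharp in order.

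## 1 Introduction

Sparse autoencoders (SAEs) are used to decompose the joint embeddings of vision–language models into interpretable features [12, 14, 6]. Lee et al. [11] observed that the image and the text direction of a concept often differ. An SAE for $n$ concepts must then account for $2n$ directions, and it may have only $m<2n$ latents.

The main theorem of [11] treats this case. The directions are partitioned into $m$ sets, and each set is represented by the top eigenvector of its second-moment matrix. This is optimal to leading order for a tied Top-1 SAE, provided that the eigenvectors satisfy a sign condition and the expected number $k$ of active concepts tends to zero.

In applications $k$ is large. The synthetic data of [11] have $k\approx20$, and the SAEs trained there use Top-$K$ activations, biases, and untied weights. The expansion behind the partition formula keeps only inputs with one active concept, so it does not apply. A rank argument does not apply either, because the $m$ decoder columns usually span the whole embedding space.

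We show that a rank bound holds nevertheless, in a larger space in which weakly interfering groups of features are exactly orthogonal. The proof lifts an arbitrary decoder to that space by an almost linear map. The paper makes the following contributions.

- In Section 4, we define *weak interference*, a deterministic condition that permits superposition and $k\to\infty$.
- In Section 5, we remove the sign assumption from the theorem of [11] for arbitrary directions. Under weak interference, we then find the optimal loss with many active features (Theorem 1) and describe all near-optimal SAEs (Theorem 2). The partition formula remains correct for pairs but can fail for triples.
- In Section 6, we construct one-layer SAEs that attain the optimum.

## 2 Related Work

**Multimodal sparse autoencoders.** SAEs on joint embeddings tend to use different latents for the two modalities [14], and auxiliary losses have been proposed to counter this [6, 12]. Lee et al. [11] trace the effect to differing feature directions. We use their data model, and their Theorem 1 is the closest earlier result.

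**Optimal sparse autoencoders.** Cui et al. [5] prove feature recovery under extreme sparsity when there are enough latents. Dorrell [7] derives necessary conditions for local optimality of $\ell_1$ dictionary learning. Chanin et al. [4] show that narrow SAEs mix features with correlated activations. Our activations are independent, so merging is caused by geometry alone. Basu Roy Chowdhury and Weiner [2] bound the loss in the converse problem, where sparse features are compressed into few dimensions. Lower bounds for sparse approximation such as [1, 13] concern isotropic or worst-case signals. We know of no earlier formula for the optimal loss of a narrow SAE with many active features in superposition.

**Tools.** Our lifting map is a block version of the quasi-linear maps of Kalton and Peck [9]. The other ingredients are the Eckart–Young argument [8], a Bennett-type tail bound [3], and the duality between $\ell_1+\ell_2$ and $\ell_\infty\cap\ell_2$. We bound random submatrices by symmetrization and contraction [10], an approach familiar from [15].

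## 3 Preliminaries

**Embeddings.** As in [11], the code $z\in\mathbb R_+^n$ has independent coordinates with $\Pr(z_i=0)=s<1$. The image and text embeddings are $x=\sum_iz_i\phi_i$ and $y=\sum_iz_i\psi_i$, with unit vectors $\phi_i,\psi_i\in\mathbb R^d$. Put
$$p:=1-s,\qquad k:=np,\qquad \mu_i:=\mathbb E[z_i^2\mid z_i\ne0].$$
We assume $\mathbb E[e^{z_i/a_0}\mid z_i\neq0]\le2$ for a fixed $a_0$. This covers bounded and exponential activations.

To treat both modalities at once, set $\theta_i:=\phi_i$, $\theta_{n+i}:=\psi_i$, $z_{n+i}:=z_i$, and $\mu_{n+i}:=\mu_i$. With $I_1:=[n]$ and $I_2:=[2n]\setminus[n]$, the two embeddings are $x^o=\sum_{i\in I_o}z_i\theta_i$ for $o\in\{1,2\}$. Let $M_i:=\mu_i\theta_i\theta_i^\top$.

**Sparse autoencoders.** An SAE of width $m$ has a decoder $W=[w_1\cdots w_m]$ with $\|w_j\|\le1$. Its code $c^o\in\mathbb R^m$ is any measurable function of $x^o$. Its output $\tilde x^o$ is $Wc^o$ plus a constant bias. The encoder and the bias may depend on the modality. The loss and the $\ell_1$ mass are
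$$\mathcal L:=\sum_o\mathbb E\|x^o-\tilde x^o\|^2,\qquad \ell:=\sum_o\mathbb E\|c^o\|_1 .$$
A *tied Top-$K$ SAE* has no bias, and its code keeps the $K$ largest positive entries of $W^\top x^o$.

**The partition formula.** Let
$$\mathcal P_m:=\max_{(A_1,\dots,A_m)}\ \sum_{j}\lambda_{\max}\Big(\sum_{i\in A_j}M_i\Big),$$
where the maximum is over partitions of $[2n]$. Theorem 1 of [11] assumes that each set of an optimal partition has a top eigenvector with nonnegative inner product with all its members. It shows that these eigenvectors minimize the tied Top-1 loss to leading order as $s\to1$ with $n$ fixed. The leading term is $p(\sum_i\mu_i-\mathcal P_m)$.

## 4 Weak Interference in Joint Embedding Spaces

We consider sequences of models in which $n,d,m,s$, the directions, and the activation laws may all vary. Limits and $o(\cdot)$ refer to such a sequence.

Divide $[2n]$ into *groups* of at most $b$ indices, where $b$ is fixed. The main example is the *paired model*, whose groups are $\{i,n+i\}$. Let $V_g$ be the span of the directions in group $g$, and let $P_g$ be the orthogonal projector onto $V_g$. Using operator norms, define
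$$\gamma:=\max_{g\ne g'}\|P_gP_{g'}\|,\qquad \Lambda:=\max\Big\{e,\ \Big\|\sum_gP_g\Big\|\Big\},$$
with $\gamma:=0$ if there is only one group.

**Definition 1 (Weak Interference).** The groups interfere weakly if
$$\delta:=p\Lambda\log\Lambda+\gamma\log^2\Lambda\to0 .$$

The geometry inside a group is unrestricted, and there is no condition on $k$ itself. The limit taken in [11] satisfies the definition with a single group.

**Superposition is allowed.** Suppose the groups are rotated independently and uniformly. Standard bounds for random unit vectors [16] give $\gamma=O(\sqrt{\log n/d})$ and $\Lambda=O(1+n/d)$ with any fixed probability below one. Weak interference then holds whenever
$$k\ll n,\qquad d\gg k\log(n/k),\qquad d\gg\log^5n .$$
Thus $d$ can be far smaller than $m$ and $n$.

**The size of the codes.** Some restriction on the codes is necessary, since the $2d$ signed coordinate vectors reconstruct every input with dense codes. We call a sequence of SAEs *admissible* if, for some fixed $\kappa$,
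$$\sum_o\mathbb E\big[\|c^o\|_1+\|c^o\|_2^2\big]\le\kappa k .$$
The true code $z$ satisfies such a bound. By Cauchy–Schwarz, so does any code whose expected number of nonzero entries and expected squared norm are both $O(k)$.

**The group spectrum.** Regard $\sum_{i\in g}M_i$ as an operator on $V_g$. List the eigenvalues of all these operators together as $\lambda_1\ge\dots\ge\lambda_N$, where $N=\sum_g\dim V_g$, and put $\lambda_{N+1}:=0$. For $1\le m\le N$ define
$$T_m:=\sum_{l>m}\lambda_l .$$
Let $Q_g$ project onto the eigenvectors of group $g$ that belong to $\lambda_1,\dots,\lambda_m$. For $i\in g$, put $\hat\theta_i:=Q_g\theta_i$. Then $\sum_i\mu_i\|\theta_i-\hat\theta_i\|^2=T_m$.

## 5 Analysis of Sparse Autoencoders with Many Active Features

Proposition 1 completes the analysis for small $k$. Theorems 1 and 2 are the main results, Corollary 1 specializes them to pairs, and Proposition 2 shows where they stop. Appendix B contains all proofs.

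**Why the sign assumption can be removed.** For $A\subseteq[2n]$, let
$$\lambda^+(A):=\max\Big\{\Big\|\sum_{i\in A}a_i\sqrt{\mu_i}\,\theta_i\Big\|^2:\ a\ge0,\ \|a\|_2\le1\Big\}.$$
Without the constraint $a\ge0$, this would be $\lambda_{\max}(\sum_{i\in A}M_i)$.

**Proposition 1.** *Let the directions, $m$, and $s$ be arbitrary. Consider tied Top-1 SAEs with unit or zero columns. Let $(A_1,\dots,A_m)$ be a partition maximizing $\sum_j\lambda^+(A_j)$. Let $\hat w_j$ be the normalization of a sum attaining $\lambda^+(A_j)$, or zero if $A_j$ is empty. Then both the minimum loss and the loss of $[\hat w_1\cdots\hat w_m]$ are within $2kp\sum_i\mu_i$ of*
$$p\Big(\sum_i\mu_i-\sum_j\lambda^+(A_j)\Big).$$

This elementary statement is informative only for $k\ll1$. The next result has no such restriction.

**Why eigenvalues determine the optimal loss.**

**Theorem 1.** *Assume weak interference.*

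*(i) Every admissible sequence of SAEs of width $m$ satisfies*
$$\mathcal L\ge pT_m-o(k).$$
*So does every sequence of tied Top-$K$ SAEs with $K=O(1+k)$.*

*(ii) Some admissible sequence has $\mathcal L=pT_m+o(k)$. If all inner products within groups are at least a fixed $\rho_0>0$, one-layer ReLU SAEs achieve this. If moreover $k\to\infty$, untied Top-$K$ SAEs with an encoder bias achieve it for any $K\ge(b+\varepsilon)k$, with $\varepsilon>0$ fixed.*

The embeddings have energy of order $k$ when the $\mu_i$ are bounded below, so the error is of lower order. Each latent captures one eigenvalue of one group. Nonlinear encoders, biases, and columns that mix many groups give no further gain at leading order.

**Why every good autoencoder collapses the same features.** Call an admissible sequence *near-optimal* if $\mathcal L\le pT_m+o(k)$. For a threshold $\tau\in[\lambda_{m+1},\lambda_m]$, let $N_\sigma:=\#\{l\le N:|\lambda_l-\tau|\le\sigma\}$. We say that there are *few ties* if $\tau$ can be chosen so that
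$$\lim_{\sigma\to0}\limsup N_\sigma/n=0 .$$
For example, this holds if $\lambda_m-\lambda_{m+1}$ is bounded away from zero.

**Theorem 2.** *Assume weak interference and few ties. Every near-optimal sequence satisfies*
$$\sum_o\mathbb E\Big\|\tilde x^o-\sum_{i\in I_o}z_i\hat\theta_i\Big\|^2=o(k).\tag{1}$$
*Moreover, with $\pi_i:=\max_j|\langle w_j,\hat\theta_i\rangle|/\|\hat\theta_i\|$,*
$$\ell\ \ge\sum_{i:\hat\theta_i\ne0}\mathbb E[z_i]\,\|\hat\theta_i\|\,(2-\pi_i)-o(k).\tag{2}$$

Equation (1) determines the output of every near-optimal SAE. Inequality (2) shows that its $\ell_1$ mass is at least $\ell^\star:=\sum_i\mathbb E[z_i]\|\hat\theta_i\|$, up to $o(k)$. Each direction $\hat\theta_i$ that is missing from the decoder adds to this cost.

**Why one threshold decides between collapse and split.** In the paired model, put $\rho_i:=\langle\phi_i,\psi_i\rangle$. Concept $i$ has the eigenvalues $\mu_i(1\pm\rho_i)$, with eigenvectors $\phi_i\pm\psi_i$. For $\rho_i\ge0$ the $m$ largest eigenvalues define a decoder $\hat W$ as follows.

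| Concept $i$ | Condition | Columns of $\hat W$ | $\hat\theta_i$ and $\hat\theta_{n+i}$ |
|---|---|---|---|
| dropped | $\mu_i(1+\rho_i)<\tau$ | none | both $0$ |
| collapsed | $\mu_i(1-\rho_i)<\tau<\mu_i(1+\rho_i)$ | $(\phi_i+\psi_i)/\lVert\phi_i+\psi_i\rVert$ | both $(\phi_i+\psi_i)/2$ |
| split | $\tau<\mu_i(1-\rho_i)$ | $\phi_i$ and $\psi_i$ | $\phi_i$ and $\psi_i$ |

Ties are broken so that $\hat W$ has $m$ columns, always keeping $\phi_i+\psi_i$ before $\phi_i-\psi_i$.

**Corollary 1.** *Consider paired models with weak interference. Suppose $0\le\rho_i\le\bar\rho$ for a fixed $\bar\rho<1$, and $\mathbb E[z_i\mid z_i\ne0]$ is bounded away from zero.*

*(i) The optimal admissible loss is $p(\sum_i\mu_i-\mathcal P_m)+o(k)$.*

*(ii) A ReLU SAE with decoder $\hat W$ is near-optimal and has $\ell\le\ell^\star+o(k)$. If $k\to\infty$, this remains true after Top-$K$ truncation with any $K\ge(1+\varepsilon)k$, with $\varepsilon>0$ fixed.*

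*(iii) Suppose there are few ties. For every near-optimal sequence with $\ell\le\ell^\star+o(k)$, all but $o(n)$ columns of $W$ are within $o(1)$ of the columns of $\hat W$, up to permutation and signs.*

The value found in [11] for $k\to0$ therefore stays optimal for pairs when $k\to\infty$, against all admissible encoders. For instance, take equal weights, $\rho_i\ge\rho_0>0$, and $m=n$. By (1), every near-optimal SAE reconstructs an image and its caption identically, up to mean squared error $o(k)$.

For triples the partition formula can be wrong. Let each group consist of three coplanar directions at $0^\circ$, $30^\circ$, and $60^\circ$, with $\mu_i=1$ and $m=4n/3$. Then $T_m=0$, so a ReLU SAE has loss $o(k)$. However, a line is within $10^\circ$ of at most one direction, so $\sum_i\mu_i-\mathcal P_m\ge\frac{2n}3\sin^210^\circ$.

**Why the activation probability cannot be larger.**

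**Proposition 2.** *For every $\delta_0>0$ there are $c>0$ and a sequence of paired models with $k\to\infty$, $\gamma\log^2\Lambda\to0$, and $p\Lambda\log\Lambda\le\delta_0$, in which tied Top-$k$ SAEs achieve $\mathcal L\le pT_m-ck$.*

Hence the requirement $p\Lambda\log\Lambda\to0$ cannot be relaxed to a bound by any small constant.

## 6 Group-Wise Sparse Autoencoders

We now describe the SAEs that attain the optimum.

**Weights.** Give group $g$ exactly $\operatorname{rank}Q_g$ latents, indexed by a set $J_g$. Choose decoder and encoder vectors $w_j,e_j\in V_g$ with
$$\sum_{j\in J_g}w_je_j^\top=Q_g,\qquad\|w_j\|\le1,\qquad\|e_j\|=O(1).\tag{3}$$
Call the numbers $\langle e_j,\theta_i\rangle$, for $i\in g$ and $j\in J_g$, the *coefficients* of $\theta_i$.

**Activations.** Put $c_j^o:=\sigma_t(\langle e_j,x^o\rangle)$. If all coefficients are nonnegative, $\sigma_t(a):=(a-t)_+$ is a ReLU with bias. Otherwise $\sigma_t(a):=\operatorname{sign}(a)(|a|-t)_+$. There is no decoder bias.

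**Proposition 3.** *Assume weak interference. One can choose $t\to0$ and set $o(n)$ encoder vectors to zero so that these SAEs are near-optimal and*
$$\ell\le\sum_g\sum_{i\in g}\sum_{j\in J_g}\mathbb E[z_i]\,|\langle e_j,\theta_i\rangle|+o(k).$$
*Suppose also that $k\to\infty$ and each $\theta_i$ has at most $b'$ nonzero coefficients. Then the same holds when only the $K\ge(b'+\varepsilon)k$ entries of largest magnitude are kept, with $\varepsilon>0$ fixed.*

**Tied weights.** In the paired model with $0\le\rho_i<1$, the optimal loss is also attained with $e_j=w_j$ and ReLU activations. A collapsed concept uses its bisector. A split concept uses an orthonormal basis of its plane whose positive quadrant contains $\phi_i$ and $\psi_i$. This gives $b'=2$.

## 7 Conclusion

Under weak interference, a narrow SAE can do no better than keep the $m$ largest eigenvalues of its feature groups, even when many features are active together. For paired directions this recovers the partition formula of [11] far outside its original regime. With few ties, the resulting collapse occurs in every near-optimal SAE.

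## Appendix A. Limitations and Future Work

Theorems 1 and 2 need weak interference, bounded groups, and independent activations. Only Proposition 1 covers arbitrary directions at every size. The proof of Theorem 1 requires $\delta$ to be exponentially small in a power of the inverse accuracy, so it gives no numerical guarantee at the sizes used in current experiments. For $K$ well below $k$, the lower bound holds but need not be attained. We do not know whether sparsity alone, with no bound on the size of the codes, suffices for untied SAEs. All results concern the population loss and say nothing about training dynamics.

## Appendix B. Proofs of Theoretical Results

Constants $C$ depend only on the fixed parameters in the hypotheses, and never on the auxiliary parameters $\varepsilon,\sigma,t$ chosen within a proof. Inequalities are asserted for all sufficiently late terms of the sequence.

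### B.1 Proof of Proposition 1

The error on an input $x$ is $f(x)=\|x\|^2-\max_j\langle w_j,x\rangle_+^2\in[0,\|x\|^2]$. Inputs with exactly one active concept contribute $s^{n-1}p\sum_i\mu_if(\theta_i)$ to the loss, and $1-k\le s^{n-1}\le1$.

Let $B$ be binomial with parameters $n-1$ and $p$. Since $\|x^o\|^2\le\|z\|_0\sum_{i\in I_o}z_i^2$, the other inputs contribute at most
$$p\sum_i\mu_i\,\mathbb E[(1+B)\mathbf 1_{B\ge1}]\le2kp\sum_i\mu_i .$$
Hence $|\mathcal L-p\sum_i\mu_if(\theta_i)|\le2kp\sum_i\mu_i$ for every $W$.

Minimizing $\sum_i\mu_if(\theta_i)$ means maximizing $\sum_j\sum_{i\in A_j}\mu_i\langle w_j,\theta_i\rangle_+^2$ over partitions and columns. Now
$$\Big(\sum_{i\in A}\mu_i\langle w,\theta_i\rangle_+^2\Big)^{1/2}=\max_{a\ge0,\ \|a\|_2\le1}\Big\langle w,\sum_{i\in A}a_i\sqrt{\mu_i}\,\theta_i\Big\rangle .$$
Exchanging the maxima over $w$ and $a$ gives the value $\lambda^+(A)$ and the stated maximizer. ∎

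### B.2 Geometric and probabilistic lemmas

Let $H:=\bigoplus_gV_g$ be the external orthogonal direct sum. Define $S:H\to\mathbb R^d$ by $Sh:=\sum_gh_g$. Then $S^*u=(P_gu)_g$ and $\|S\|^2\le\Lambda$.

Write $g(i)$ for the group of $i$, and let $f_i\in H$ be $\theta_i$ placed in block $g(i)$. The operator $M:=\sum_i\mu_if_if_i^\top$ has eigenvalues $\lambda_l\le C$ and orthonormal eigenvectors $\xi_l$, each lying in one block. The projector onto $\xi_1,\dots,\xi_m$ is $Q:=\bigoplus_gQ_g$. We use three facts.

**(G1)** If $h$ has at most $r$ nonzero blocks, expanding the square gives $\big|\|Sh\|^2-\|h\|^2\big|\le r\gamma\|h\|^2$. Taking adjoints, $\sum_{g\in J}\|P_gu\|^2\le(1+|J|\gamma)\|u\|^2$ for every set $J$ of groups.

**(G2)** Let $\|w\|\le1$, $\eta>0$, $\eta^2\ge2\gamma$, and $J=\{g:\|P_gw\|>\eta\}$. By (G1), $|J|\eta^2\le1+|J|\gamma$, so $|J|\le2/\eta^2$. Hence $\sum_{g\in J}\|P_gw\|^2\le1+2\gamma/\eta^2\le2$.

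**(G3)** If $u_i\in V_{g(i)}$ and $\|u_i\|\le C$, then $\|\sum_{i\in I_o}\mathbb E[z_i]u_i\|^2\le C\Lambda p^2n=o(k)$. This follows from $\|S\|^2\le\Lambda$.

Put $\eta_*:=\delta^{1/4}/\log\Lambda$. Then $\eta_*\log\Lambda\to0$ and $\gamma/\eta_*^2\to0$. Call a vector $v$ *diffuse* if $\|v\|_2^2=O(\Lambda)$ and $\|v\|_\infty=O(\eta_*)$. Call it *concentrated* if $\|v\|_2=O(1)$ and $\|v\|_\infty\le1$. The estimates in the next two lemmas are uniform once the implied constants are fixed.

**Lemma 1.** *Let $\zeta_i$ be a function of $z_i$ with $0\le\zeta_i\le z_i+\mathbf 1_{z_i\ne0}$. Put $\bar\zeta_i:=\zeta_i-\mathbb E\zeta_i$ and $Y:=\sum_{i\in I_o}v_i\bar\zeta_i$. Fix $t,D>0$.*

*(a) If $v$ is diffuse, then $\mathbb E(|Y|-t)_+^2=o(p/\Lambda)$.*

*(b) If $v$ is concentrated and all $\zeta_i\le D$, then $\mathbb E(|Y|-D-t)_+^2=o(p)$.*

*Proof.* For $u>0$ put $\nu:=\frac12\sum_iv_i^2\,\mathbb E[\zeta_i^2e^{u|v_i|\zeta_i}]$. Independence and the inequality $e^a-1-a\le\frac12a^2e^{|a|}$ give $\mathbb Ee^{\pm uY}\le e^{\nu u^2}$. For $y\ge r\ge0$,
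$$2(\cosh uy-1)=4\sinh^2(uy/2)\ge4e^{ur}\sinh^2\big(u(y-r)/2\big)\ge e^{ur}u^2(y-r)^2 .$$
Therefore
$$\mathbb E(|Y|-r)_+^2\le2u^{-2}e^{-ur}(e^{\nu u^2}-1)\le2\nu\,e^{\nu u^2-ur}.\tag{4}$$

For (a), take $r=t$ and $u=L\log\Lambda$, with $L\ge4/t$ fixed. Since $u\|v\|_\infty\to0$, we have $\nu\le C'p\Lambda$ with $C'$ independent of $L$. Thus $\nu u\le C'L\delta\to0$. As $\Lambda\ge e$, the right side of (4) is at most
$$2C'p\Lambda^{1-Lt/2}\le2C'e^{2-Lt/2}\,p/\Lambda .$$
Since $L$ is arbitrary, (a) follows.

For (b), take $r=D+t$ and fix $u$. Then $\nu\le C'pe^{uD}\to0$ with $C'$ independent of $u$. The right side of (4) is at most $4C'pe^{-ut}$, and $u$ is arbitrary. ∎

The lower bound uses the encoder only through the matrix $\alpha\in\mathbb R^{m\times2n}$ given by
$$\alpha_{ji}:=\mathbb E[c_j^o\,\bar\zeta_i]/p\qquad(i\in I_o).$$
For a matrix $v$ of the same shape, $v_j$ denotes its $j$-th row and $\langle\alpha,v\rangle:=\sum_{j,i}\alpha_{ji}v_{ji}$.

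**Lemma 2.** *Let the SAEs be admissible, and let $\zeta_i\le D$ be as in Lemma 1.*

*(a) If all rows of $v$ are diffuse, then $\langle\alpha,v\rangle=o(n)$.*

*(b) If all rows of $v$ are concentrated, then $|\langle\alpha,v\rangle|\le D\ell/p+o(n)$.*

*Proof.* Put $Y_j^o:=\sum_{i\in I_o}v_{ji}\bar\zeta_i$. For every $r>0$, Cauchy–Schwarz gives
$$p|\langle\alpha,v\rangle|\le\sum_{o,j}\mathbb E|c_j^oY_j^o|\le r\ell+\sqrt{\kappa k}\,\Big(\sum_{o,j}\mathbb E(|Y_j^o|-r)_+^2\Big)^{1/2}.$$
Take $r=t$ in (a) and $r=D+t$ in (b). By Lemma 1 and $m\le2n$, the last term is $o(k)$. Since $\ell\le\kappa k$ and $t$ is arbitrary, both claims follow. ∎

We next define the lifting. Fix $\eta\in(0,1)$ with $\eta^2\ge2\gamma$. Let $\chi(r):=0$ on $[0,\eta]$ and $\chi(r):=\log(r/\eta)/\log(1/\eta)$ on $[\eta,1]$. For $\|w\|\le1$ put
$$F(w):=\big(\chi(\|P_gw\|)\,P_gw\big)_g\in H .$$
Since $\gamma\le\eta$, we have $F(\theta_i)=f_i$.

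**Lemma 3.** *Let $u=\sum_la_lw_l$ with $\|w_l\|\le1$ and $\sum_l|a_l|\le A$. There are $t_g\in[0,1]$, at most $2/\eta^2$ of them nonzero, such that $h:=(t_gP_gu)_g$ satisfies $\|h\|^2\le2A^2$ and*
$$\Big\|\sum_la_lF(w_l)-h\Big\|\le\frac{3A}{\log(1/\eta)} .$$

*Proof.* Put $r_{lg}:=\|P_gw_l\|$, and define $\bar r_g\in[0,1]$ by
$$\bar r_g^{\,2}:=A^{-1}\sum_l|a_l|\,r_{lg}^2\mathbf 1_{r_{lg}>\eta}.$$
By (G2), $\sum_g\bar r_g^{\,2}\le2$. Set $t_g:=\chi(\bar r_g)$. At most $2/\eta^2$ of these are nonzero, so (G1) gives $\|h\|^2\le2A^2$.

If $\bar r_g=0$, block $g$ of both vectors vanishes. For $r\in[0,1]$ and $\bar r\in(0,1]$ we claim that
$$r\,|\chi(r)-\chi(\bar r)|\log(1/\eta)\le\bar r+r^2\mathbf 1_{r>\eta}/\bar r .$$
If $r\le\bar r$, the left side is at most $r\log(\bar r/r)\le\bar r$. If $r>\max(\bar r,\eta)$, it is at most $r\log(r/\bar r)\le r^2/\bar r$. If $\bar r<r\le\eta$, it is zero.

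Block $g$ of the difference is $\sum_la_l(\chi(r_{lg})-t_g)P_gw_l$. By the claim, its norm is at most $2A\bar r_g/\log(1/\eta)$. Summing the squares over $g$ finishes the proof. ∎

### B.3 Proof of Theorem 1(i)

Consider an admissible sequence and fix $\varepsilon\in(0,1/2)$. Choose a constant $D$ with $\mathbb E[z_i(z_i-D)_+]\le p\varepsilon^2/2$ for all $i$. Put $\zeta_i:=\min(z_i,D)$ and $\mu_i':=\operatorname{Cov}(z_i,\zeta_i)/p$. Then
$$\mu_i-\varepsilon^2\le\mu_i'\le\mu_i,\qquad\operatorname{Var}\zeta_i\le p\mu_i'.\tag{5}$$
The first bound uses $\mathbb Ez_i\,\mathbb E\zeta_i\le Cp^2$. The last holds because $\zeta_i$ and $z_i-\zeta_i$ are nondecreasing in $z_i$, so their covariance is nonnegative.

Define the following constants, none of which varies along the sequence:
$$B:=D\kappa+1,\quad A:=1+\frac{2B}{\varepsilon^2},\quad\eta:=e^{-3A/\varepsilon},\quad\Delta:=\frac4{\varepsilon\eta^2},\quad R:=\frac{2AB\sqrt\Delta}{\varepsilon}.$$

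**Step 1: decomposing the encoder.** By norm duality, each row of $\alpha$ satisfies
$$\max_{\|v\|_\infty\le1,\ \|v\|_2\le R}\langle\alpha_j,v\rangle=\min_{\alpha_j=\beta_j+\beta_j'}\big(\|\beta_j\|_1+R\|\beta_j'\|_2\big).$$
Apply Lemma 2(b) to the matrix of maximizers. This gives $\alpha=\beta+\beta'$ with
$$\sum_{j,i}|\beta_{ji}|+R\sum_j\|\beta_j'\|_2\le Bn.\tag{6}$$

Call $i$ *good* if $\mu_i\ge\varepsilon$ and $\sum_j|\beta_{ji}|\le B/\varepsilon$. At most $\varepsilon n$ indices violate the second condition. Hence the weights $\mu_i$ of the bad indices sum to at most $C\varepsilon n$. For good $i$, (5) gives $\mu_i'\ge(1-\varepsilon)\mu_i\ge\varepsilon/2$.

**Step 2: lifting the residuals.** For good $i$, put
$$u_i:=\theta_i-\sum_j(\beta_{ji}/\mu_i')\,w_j .$$
The absolute values of its coefficients sum to at most $A$. Lemma 3 gives $h_i^\circ=(t_{ig}P_gu_i)_g$, with at most $2/\eta^2$ nonzero blocks, such that
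$$\|h_i^\circ\|^2\le2A^2,\qquad\Big\|f_i-\sum_j(\beta_{ji}/\mu_i')F(w_j)-h_i^\circ\Big\|\le\varepsilon .$$

Call a group *crowded* if its block is nonzero in more than $\Delta$ of the $h_i^\circ$. There are at most $2n(2/\eta^2)/\Delta=\varepsilon n$ crowded groups. Let $h_i$ be $h_i^\circ$ with the crowded blocks set to zero. For bad $i$, let $h_i:=0$.

Let $U\subseteq H$ be spanned by $F(w_1),\dots,F(w_m)$ and the crowded blocks, so $\dim U\le m+b\varepsilon n$. For good $i$, the vector $f_i-h_i$ is within $\varepsilon$ of $U$. For bad $i$, it has norm one. Hence there are $q_i\in U$ with
$$\sum_i\mu_i\|f_i-q_i-h_i\|^2\le C\varepsilon n.\tag{7}$$

**Step 3: the part $\beta'$ is negligible.** Put $v_{ji}:=\langle w_j,Sh_i\rangle=\langle S^*w_j,h_i\rangle$. Write $S^*w_j=a_j'+a_j''$, where $a_j'$ consists of the blocks of norm greater than $\eta_*$. Then $\|a_j'\|^2\le2$ by (G2), and $\|a_j''\|^2\le\Lambda$. Split $v=v'+v''$ accordingly.

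Each block is nonzero in at most $\Delta$ of the $h_i$. Therefore $\sum_i\langle a,h_i\rangle^2\le2A^2\Delta\|a\|^2$ for every $a\in H$. It follows that
$$\|v_j'\|_2\le2A\sqrt\Delta,\qquad\|v_j''\|_2^2\le2A^2\Delta\Lambda .$$
Since $h_i$ has at most $2/\eta^2$ nonzero blocks, we also have $\|v_j''\|_\infty\le2A\eta_*/\eta$. So the rows of $v''$ are diffuse. By (6) and Lemma 2(a),
$$\langle\beta',v\rangle=\langle\beta',v'\rangle+\langle\alpha,v''\rangle-\langle\beta,v''\rangle\le\varepsilon n+o(n).\tag{8}$$

**Step 4: testing the reconstruction error.** Put $G^o:=\sum_{i\in I_o}\bar\zeta_i\,Sh_i$ and $X:=\sum_i\mu_i\|h_i\|^2$. The vector $G^o$ is centered, so the decoder bias drops out of the next computation. By independence within each modality,
$$\sum_o\mathbb E\langle x^o-\tilde x^o,G^o\rangle=p\sum_i\mu_i'\langle\theta_i,Sh_i\rangle-p\langle\alpha,v\rangle=p\sum_{i\text{ good}}\mu_i'\langle u_i,Sh_i\rangle-p\langle\beta',v\rangle .$$
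Because $0\le t_{ig}\le1$,
$$\langle u_i,Sh_i\rangle=\sum_{g\text{ not crowded}}t_{ig}\|P_gu_i\|^2\ge\|h_i\|^2 .$$
By (5) and (G1), $\sum_o\mathbb E\|G^o\|^2\le p\sum_i\mu_i'\|h_i\|^2+o(k)$.

Now apply the identity $\|r\|^2=\|r-G\|^2+2\langle r,G\rangle-\|G\|^2$ with $r=x^o-\tilde x^o$. Together with (8), it yields
$$\mathcal L\ge\sum_o\mathbb E\|x^o-\tilde x^o-G^o\|^2+(1-\varepsilon)pX-3\varepsilon k.\tag{9}$$

**Step 5: the rank bound.** Put $X':=\sum_i\mu_i\|f_i-q_i\|^2$. By (7),
$$|\sqrt X-\sqrt{X'}|\le\sqrt{C\varepsilon n}.\tag{10}$$
Let $\Pi$ be the orthogonal projector onto $U$, and take $\tau\in[\lambda_{m+1},\lambda_m]$. By Pythagoras,
$$X'=T_m+\operatorname{tr}M(Q-\Pi)+\sum_i\mu_i\|\Pi f_i-q_i\|^2 .$$
The number $\langle\xi_l,(Q-\Pi)\xi_l\rangle$ equals $\|(Q-\Pi)\xi_l\|^2$ for $l\le m$, and its negative for $l>m$. Writing $M=(M-\tau I)+\tau I$, we obtain
$$X'=T_m+\sum_l|\lambda_l-\tau|\,\|(Q-\Pi)\xi_l\|^2+\sum_i\mu_i\|\Pi f_i-q_i\|^2+\tau(m-\dim U).\tag{11}$$

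The last term is at least $-C\varepsilon n$, so $X'\ge T_m-C\varepsilon n$. Since $T_m\le Cn$, (10) gives $X\ge T_m-C\sqrt\varepsilon\,n$. By (9), $\mathcal L\ge pT_m-C\sqrt\varepsilon\,k$. As $\varepsilon$ is arbitrary, the bound for admissible SAEs follows.

**Step 6: tied Top-$K$ SAEs.** It suffices to consider the terms of the sequence with $\mathcal L\le pT_m\le Ck$, and to show that they are admissible. Tied weights give
$$\|c^o\|^2=\langle x^o,\tilde x^o\rangle\le\tfrac32\|x^o\|^2+\tfrac12\|x^o-\tilde x^o\|^2 .$$
By independence and (G3), $\mathbb E\|x^o\|^2\le Ck$. Hence $\mathbb E\|c^o\|^2\le Ck$. The code vanishes when $z=0$, so $\mathbb E\|c^o\|_0\le K\min(1,k)=O(k)$. Cauchy–Schwarz then gives $\mathbb E\|c^o\|_1=O(k)$. ∎

### B.4 Proof of Theorem 2

**Proof of (1).** Keep the objects of Section B.3, with $\tau$ as in the definition of few ties. Near-optimality, (9), and the lower bound on $X$ give
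$$X\le T_m+C\varepsilon n,\qquad\sum_o\mathbb E\|x^o-\tilde x^o-G^o\|^2\le C\sqrt\varepsilon\,k.\tag{12}$$
By (10), $X'\le T_m+C\sqrt\varepsilon\,n$. So both sums in (11) are at most $C\sqrt\varepsilon\,n$.

Fix $\sigma\in(0,1)$ and put $\mathcal E:=N_\sigma+\sqrt\varepsilon\,n/\sigma$. Since $\|Q-\Pi\|\le1$,
$$\sum_i\mu_i\|(Q-\Pi)f_i\|^2=\sum_l\lambda_l\|(Q-\Pi)\xi_l\|^2\le C\mathcal E .$$
We also have the decomposition
$$h_i-(I-Q)f_i=(h_i-f_i+q_i)+(\Pi f_i-q_i)+(Q-\Pi)f_i .$$
With (7), it gives $\sum_i\mu_i\|h_i-(I-Q)f_i\|^2\le C\mathcal E$. Each of these vectors has boundedly many nonzero blocks. By (G1) and (5),
$$\sum_o\mathbb E\Big\|G^o-\sum_{i\in I_o}\bar\zeta_i(\theta_i-\hat\theta_i)\Big\|^2\le Cp\,\mathcal E .$$

Replacing $\bar\zeta_i$ by $z_i-\mathbb Ez_i$ changes the inner sum by at most $\varepsilon^2k$ in mean square. Replacing $z_i-\mathbb Ez_i$ by $z_i$ changes it by $o(k)$, by (G3). Combined with (12), this bounds the left side of (1) by $Cp\,\mathcal E+o(k)$. Divide by $k$ and take the upper limit. Then let $\varepsilon\to0$, and finally $\sigma\to0$.

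**Proof of (2).** Now define $\alpha$ using $\zeta_i:=\mathbf 1_{z_i\ne0}$, so that $D=1$. Put $u_i:=(2-\pi_i)\hat\theta_i/\|\hat\theta_i\|$, or $u_i:=0$ if $\hat\theta_i=0$. Let $v_{ji}:=\langle w_j,u_i\rangle$. Then $|v_{ji}|\le\pi_i(2-\pi_i)\le1$.

In row $j$, the entries with $\|P_{g(i)}w_j\|>\eta_*$ have squared sum at most $8b$ by (G2). They therefore form a concentrated vector. The other entries are at most $2\eta_*$ in absolute value and have squared sum at most $4b\Lambda$, so they form a diffuse vector. Lemma 2 gives $p\langle\alpha,v\rangle\le\ell+o(k)$.

On the other hand, $G^o:=\sum_{i\in I_o}\bar\zeta_iu_i$ has $\mathbb E\|G^o\|^2\le4k$. By (1) and Cauchy–Schwarz,
$$p\langle\alpha,v\rangle=\sum_o\mathbb E\langle\tilde x^o,G^o\rangle=(1-p)\sum_i\mathbb E[z_i]\langle\hat\theta_i,u_i\rangle+o(k).$$
Since $p\to0$, this proves (2). ∎

### B.5 Proofs of Proposition 3 and Theorem 1(ii)

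Fix $t>0$. We work in one modality and omit its superscript. For $j\in J_g$, write
$$\langle e_j,x\rangle=c_j^\circ+Y_j,\qquad c_j^\circ:=\sum_{i\in g\cap I_o}z_i\langle e_j,\theta_i\rangle .$$

**The interference terms.** By (G3),
$$\sum_j\langle e_j,\mathbb Ex\rangle^2\le C\Lambda\|\mathbb Ex\|^2\le C(p\Lambda)^2n=o(n).$$
Also $|\mathbb Ec_j^\circ|\le Cp$. So all but $o(n)$ latents have $|\mathbb EY_j|\le t/4$ in both modalities. Set $e_j:=0$ for the others.

The weights of the $z_i$ in $Y_j$ are at most $C\gamma$ in absolute value and have squared sum at most $C\Lambda$. They form a diffuse vector, so Lemma 1(a) gives $\mathbb E(|Y_j|-t/2)_+^2=o(p/\Lambda)$. Put $\nu_j:=(|Y_j|-t)_+$. When $\nu_j>0$ we have $|Y_j|-t/2\ge\max(\nu_j,t/2)$. Hence
$$\mathbb E\nu_j^2,\quad\mathbb E\nu_j,\quad\Pr(\nu_j>0)\quad\text{are all }o(p/\Lambda).\tag{13}$$
Since $\|W\|^2\le b\Lambda$, we get $\|W\|^2\,\mathbb E\|\nu\|^2=o(k)$.

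**The ideal code.** By (3), $Wc^\circ=\sum_{i\in I_o}z_i\theta_i'$ for bounded vectors $\theta_i'\in V_{g(i)}$. These equal $\hat\theta_i$ for all but $o(n)$ indices. By independence and (G3), the code $c^\circ$ has total loss at most $pT_m+o(k)$ over the two modalities.

**The actual code.** Let $\omega_j$ be $|c_j^\circ|$ plus the indicator that the group of $j$ has an active feature in this modality. The definition of $\sigma_t$ gives
$$|c_j-c_j^\circ|\le2t\omega_j+\nu_j,\qquad|c_j|\le|c_j^\circ|+\nu_j.\tag{14}$$
The second inequality and (13) give admissibility, with $\kappa$ independent of $t$, and the stated bound on $\ell$. The first gives $\|W(c-c^\circ)\|\le2tZ+\|W\|\|\nu\|$, where
$$Z:=\sup_{|a_j|\le\omega_j}\|Wa\|=\sup_{\|u\|\le1}\sum_j\omega_j|\langle w_j,u\rangle| .$$

We claim that
$$\mathbb EZ^2\le Ck,\qquad\mathbb EZ^4\le C(k^2+k).\tag{15}$$
Split the latents into $b$ classes, each with at most one latent per group. It suffices to treat one class. Within it the $\omega_j$ are independent, and $\mathbb E\omega_j^q\le Cp$ for $q\in\{1,2,4\}$. The means $\mathbb E\omega_j$ contribute at most $Cp\sqrt m\,\|W\|\le C\sqrt k$ to $Z$.

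For the centered part we use the contraction theorem [10, Theorem 4.12]. For independent uniform signs $\epsilon_j$, a bounded set $\mathcal T$ of real vectors, and $q\ge1$, it gives
$$\mathbb E\sup_{a\in\mathcal T}\Big|\sum_j\epsilon_j|a_j|\Big|^q\le2^q\,\mathbb E\sup_{a\in\mathcal T}\Big|\sum_j\epsilon_ja_j\Big|^q .$$
Symmetrizing and then applying this inequality conditionally on $\omega$, we obtain
$$\mathbb E\sup_{\|u\|\le1}\Big|\sum_j(\omega_j-\mathbb E\omega_j)|\langle w_j,u\rangle|\Big|^q\le4^q\,\mathbb E\Big\|\sum_j\epsilon_j\omega_jw_j\Big\|^q .$$
For $q=2$, the last expectation is at most $\sum_j\mathbb E\omega_j^2\le Ck$. For $q=4$, it is at most $3\,\mathbb E(\sum_j\omega_j^2)^2\le C(k^2+k)$. This proves (15), and so
$$\sqrt{\mathcal L}\le\sqrt{pT_m}+Ct\sqrt k+o(\sqrt k).\tag{16}$$

**Top-$K$ truncation.** Suppose $k\to\infty$. By (14), $\|c\|_0\le b'\|z\|_0+\#\{j:\nu_j>0\}$. By Chebyshev's inequality for $\|z\|_0$ and Markov's inequality with (13), this exceeds $K$ with probability $o(1)$. On that event, truncation changes the output by at most $Z+\|W\|\|\nu\|$. By (15) and Cauchy–Schwarz, the change has mean square $o(k)$. Thus (16) still holds, and truncation does not increase the norms of the code.

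All estimates hold for every fixed $t$. Letting $t\to0$ sufficiently slowly proves Proposition 3. ∎

**Proof of Theorem 1(ii).** In general, take $w_j=e_j$ to be the retained eigenvectors and apply Proposition 3.

Now suppose that inner products within groups are at least $\rho_0$. Fix a group with retained eigenvectors $\xi_1,\dots,\xi_r$, in decreasing order of eigenvalue, where $r\ge1$. Its weighted Gram matrix has positive entries. By the Perron–Frobenius theorem, we may write $\xi_1=\sum_{i\in g}a_i\theta_i$ with $a_i>0$. Since $\|\xi_1\|=1$, we have $\sum_ia_i\ge1$, and so $\langle\xi_1,\theta_i\rangle\ge\rho_0$ for all $i\in g$. Put
$$e_1:=\xi_1,\quad w_1:=\xi_1-\rho_0^{-1}\sum_{l=2}^r\xi_l,\qquad e_l:=\xi_l+\rho_0^{-1}\xi_1,\quad w_l:=\xi_l\quad(2\le l\le r).$$
Then $\sum_lw_le_l^\top=Q_g$, and all coefficients are nonnegative. Rescale $w_1$ and $e_1$ reciprocally so that $\|w_1\|=1$. Proposition 3 applies with $b'=b$. In each case, part (i) supplies the matching lower bound. ∎

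### B.6 Proof of Corollary 1

(i) We have $\mathcal P_m=\max_W\sum_i\mu_i\max_j\langle w_j,\theta_i\rangle^2$. Taking $W=\hat W$ gives $\mathcal P_m\ge\sum_{l\le m}\lambda_l$.

Conversely, take any $W$, and let $a_j'$ consist of the blocks of $S^*w_j$ of norm greater than $\eta_*$. By (G2), $\|a_j'\|^2\le1+o(1)$. Let $\Pi$ project onto the span of the $a_j'$. Then
$$\langle w_j,\theta_i\rangle^2\le\langle a_j',f_i\rangle^2+\eta_*^2\le\|\Pi f_i\|^2+o(1).$$
Since $\Pi$ has rank at most $m$, we have $\sum_i\mu_i\|\Pi f_i\|^2=\operatorname{tr}M\Pi\le\sum_{l\le m}\lambda_l$. Hence $\sum_i\mu_i-\mathcal P_m=T_m+o(n)$, and Theorem 1 applies.

(ii) For a collapsed concept, let $e_j=w_j$ be the unit bisector. For a split concept, let the encoder vectors be the basis of its plane dual to $\phi_i,\psi_i$. Their norms are at most $(1-\bar\rho^2)^{-1/2}$. Each $\theta_i$ then has at most one nonzero coefficient, which equals $\|\hat\theta_i\|$. Apply Proposition 3 with $b'=1$.

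(iii) Every nonzero $\hat\theta_i$ has norm at least $1/\sqrt2$, and $\mathbb E[z_i]/p$ is bounded below. So (2) gives $\sum_{\hat\theta_i\ne0}(1-\pi_i)=o(n)$. Thus all but $o(n)$ columns of $\hat W$ are within $o(1)$ of some $\pm w_j$. Distinct columns of $\hat W$ have inner product at most $\max(\bar\rho,\gamma)$ in absolute value, so they correspond to distinct $j$. ∎

### B.7 Proof of Proposition 2

Let $r\to\infty$ through the integers, and let $L$ be a large constant. Take $z_i\in\{0,1\}$ and
$$n=r^4,\qquad m=r^3,\qquad k=K=r^2,\qquad d=\lceil Lk\log n\rceil .$$
Let the pairs $(\phi_i,\psi_i)$ be independent uniform rotations of a pair with inner product $1/2$. By the bounds in Section 4 and Markov's inequality, some realization has
$$\gamma\le C\sqrt{\log n/d},\qquad\Lambda\le Cn/d,\qquad\Big\|\sum_i\phi_i\Big\|^2+\Big\|\sum_i\psi_i\Big\|^2\le8n .$$
Fix it. Then $\gamma\log^2\Lambda\to0$, and $p\Lambda\log\Lambda\le C/L\le\delta_0$ for large $L$. Moreover $\sum_o\mathbb E\|x^o\|^2\le2k+8$. Since $\lambda_1\le2$, we have $pT_m\ge p(2n-2m)=2k-o(k)$.

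Draw the columns of $W$ independently and uniformly from the unit sphere. For a unit input $u$, let $a_j:=\langle w_j,u\rangle$, and let $\Gamma$ be the sum of the $K$ largest values of $(a_j)_+^2$. The tied Top-$K$ output has component $\Gamma$ along $u$. Given the $a_j$, the components of the columns orthogonal to $u$ are independent and centered. Hence
$$\mathbb E_W\|u-\tilde u\|^2\le\mathbb E[(1-\Gamma)^2+\Gamma]=1-\mathbb E\Gamma+\mathbb E\Gamma^2 .$$

The standard estimates for coordinates of uniform unit vectors give, with absolute constants,
$$\mathbb E\max_{j\le r}(a_j)_+^2\ge c_1\frac{\log r}d,\qquad\mathbb E\max_{j\le m}a_j^4\le C\Big(\frac{\log m}d\Big)^2 .$$
Splitting the columns into $K$ blocks of size $r$ and using the first estimate gives $\mathbb E\Gamma\ge c_2/L$. The second gives $\mathbb E\Gamma^2\le C/L^2$. For large $L$, the expected error on a unit input is therefore at most $1-c_2/(2L)$.

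The SAE is positively homogeneous. Averaging over inputs shows that some $W$ satisfies
$$\mathcal L\le\Big(1-\frac{c_2}{2L}\Big)(2k+8)\le pT_m-\frac{c_2}{2L}\,k .\qquad∎$$
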